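\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\erfc}{erfc}
\newcommand{\R}{{\bf R}}
\newcommand{\C}{{\bf C}}
\newcommand{\E}{{\rm E}\,}
\newcommand{\cM}{{\cal M}}
\newcommand{\cW}{{\cal W}}
\newcommand{\Ccl}{C^{cl}}
\begin{document}

\begin{center}
{\LARGE\bf Asymptotic quantum estimation theory\par
for bright mixtures of displaced thermal states\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We calculate the attainable Cram\'er-Rao type bound for measurements on one sample, on $k$ samples, and on arbitrarily many samples, to first order in the inverse photon number. The states are Gaussian states with a random displacement, whose distribution is arbitrary apart from smoothness and moment conditions. The number of parameters is not restricted. To this order, the one-sample bound is the Holevo bound with the trace norm moved inside the expectation. Thus the gain from quantum correlation is a cancellation of Poisson brackets between samples. Two Gaussian measurements with one feed-forward step approach all these bounds. For Gaussian families with covariance at least $N+1/2$, $N\ge 8$, the relative error of the formula is at most $14N^{-4/3}$, whatever the numbers of modes, parameters and samples. As applications, we evaluate the gap for the displaced thermal states family at large $N$, and we obtain the leading term of the error for bright thermal sources behind a linear optical system.
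\end{abstract}

\section{Introduction}

A family of mixed states has two different limits of precision. One applies when the samples are measured one after another, each POVM being chosen from the earlier data. The other applies when the samples may be measured as one system. Hayashi \cite{Ha98} called these the non-quantum correlation case and the quantum correlation case, and denoted the bounds for a weight matrix $G$ by $C^{NQC}(G)$ and $C^{QC}(G)$. For the complex amplitude and the photon number of a displaced thermal state, he calculated $C^{QC}$, and he stated without proof that $C^{NQC}$ is larger.

The bound $C^{QC}$ has since been identified with the Holevo bound under regularity conditions \cite{HM08,YFG}. Much less is known about $C^{NQC}$. The main solved cases are Gaussian shifts \cite{YL,Hol}, spin 1/2 systems \cite{Ha97,GM} and pure states \cite{Mat}. Only the second of these has a gap. In general there are a conic program \cite{Ha97,HO} and a semidefinite relaxation \cite{CSLA}. The bounds for $k$ jointly measured samples are studied in \cite{Gap,Li,ZH,Size}, and the two cases are compared for the sample complexity of Gaussian tomography in \cite{Rub}. To our knowledge, the size of the gap has remained unknown even in the example of \cite{Ha98}.

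We calculate both bounds, and all the $k$-sample bounds between them, for bright light. The states are Gaussian states with a random displacement $x$, subject to conditions (A1)--(A3) below. The small parameter $\hbar$ is the inverse of the scale of the photon number. Suppose first that $x$ has a density on the phase space. Let $B(x)$ be the matrix of Poisson brackets of the components of the classical efficient estimator. Then
\begin{equation}\label{intro}
C^{NQC}(G)-C^{QC}(G)=\frac{\hbar}{2}\Big(\E\Tr\big|\sqrt G B(x)\sqrt G\big|-\Tr\big|\sqrt G\,\E B(x)\sqrt G\big|\Big)+o(\hbar).
\end{equation}
For $k$ samples, $B(x)$ in the first term is replaced by the mean of $k$ independent copies. We also allow $x$ to lie on a submanifold which moves with the parameter. In that case the classical error can vanish, and our formula gives the leading term of the whole error.

Section 2 proves these results. Section 3 treats Gaussian families. It gives an error estimate independent of all dimensions, the gap in the example of \cite{Ha98}, and an explicit formula for thermal sources.

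Several ingredients have earlier origins. Gill \cite{Gill} showed that the prior mean of the Holevo bound limits the asymptotic Bayes risk. Our one-sample formula is closely related, with the hidden displacement in the role of his parameter. Poisson brackets appear in lower bounds for semiclassical measurement noise in \cite{Pol,IKP}. The gain from phase-conjugate pairs \cite{CI} is an instance of the cancellation in (\ref{intro}). Our measurement applies the two-step method \cite{HM98,GM} within a single pulse, as in adaptive dyne detection \cite{Wis}. A different physical scheme for approaching the Holevo bound is proposed in \cite{Tsang}.

\section{Asymptotic Estimation Theory}

Let $R=(R_1,\dots,R_{2m})$ be the quadratures of $m$ modes, scaled so that $[R_a,R_b]=i\hbar\Omega_{ab}$, where $\Omega$ is the standard symplectic matrix. Fix a real symmetric matrix $\Sigma$ such that
\[
K:=\Sigma+\tfrac i2\Omega\ge0 .
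\]
Let $\sigma_x$ be the Gaussian state with mean $x\in\R^{2m}$ and covariance $\hbar\Sigma$. It is a coherent state with $|x|^2/2\hbar$ photons if $\Sigma=I/2$, and a displaced thermal state if $\Sigma$ is a larger multiple of $I$. We consider the family
\[
\rho_\theta:=\int\sigma_x\,P_\theta(dx),\qquad \theta\in\Theta\subset\R^d ,
\]
where the probability measures $P_\theta$ do not depend on $\hbar$. We work at one interior point, taken to be $\theta=0$. The symbol ${\rm E}$ denotes the expectation when $x$ has the distribution $P:=P_0$ and any measurement is made on $\sigma_x$. We assume the following.

\begin{itemize}
\item[(A1)] $P$ has finite moments of all orders. It has a continuous positive density on a smooth embedded submanifold $\cM\subset\R^{2m}$ without boundary, of any dimension from $0$ to $2m$.
\item[(A2)] There are functions $\ell_i\in L^2(P)$ and vector fields $v_i\in L^2(P)$ normal to $\cM$ such that
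\[
\frac{\partial}{\partial\theta^i}\int\varphi\,dP_\theta\Big|_{\theta=0}=\E[\varphi\,\ell_i+D\varphi\,v_i]
\]
for every smooth $\varphi$ which is bounded together with each derivative.
\item[(A3)] Choose linear coordinates for $\theta$ so that $v_1=\dots=v_r=0$ and $v_{r+1},\dots,v_d$ are linearly independent in $L^2(P)$. Then $\ell_1,\dots,\ell_r$ are linearly independent in $L^2(P)$, and extend to $C^1$ functions on $\R^{2m}$ whose gradients grow at most polynomially.
\end{itemize}

Here $D$ denotes the Jacobian matrix in $x$. The function $\ell_i$ is the score of the density, and $v_i$ is the velocity of the support. We collect them in a column $\ell$ and a $2m\times d$ matrix $v$. Note that $\E\ell=0$. If $\cM$ is open, then $r=d$.

Fix a real matrix $G>0$ and write $|u|_G^2=u^\top Gu$. With $J:=(\E\ell_i\ell_j)_{i,j\le r}$, the classical efficient estimator and its error are
\[
f_*:=\big(J^{-1}(\ell_1,\dots,\ell_r)^\top,\,0\big)\in\R^r\times\R^{d-r},\qquad \Ccl:=\E|f_*|_G^2 .
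\]
For a Hermitian $d\times d$ matrix $Z$ we use Holevo's function \cite{Hol}
\begin{align*}
\Phi(Z)&:=\min\{\Tr GU\mid U\hbox{ is real symmetric},\ U\ge Z\}\\
&=\Tr G\re Z+\Tr\big|\sqrt G\im Z\sqrt G\big|
=\max_A\Tr\sqrt G(I+iA)\sqrt G\,Z ,
\end{align*}
where $A$ runs over the real antisymmetric contractions. It is monotone, convex and positively homogeneous. For a real $d\times2m$ matrix $W$, put
\[
h(W):=\Phi(WKW^\top).
\]
This is a maximum of nonnegative quadratic forms, and $\Sigma>0$. Hence $\sqrt h$ is a norm.

Finally, let $\cW$ be the set of matrix functions $W\in L^2(P)$ such that
\begin{equation}\label{W}
W(x)-Df_*(x)\hbox{ vanishes on }T_x\cM\hbox{ a.e.},\qquad \E[f_*\ell^\top+Wv]=I .
\end{equation}
The first $r$ columns of the second condition hold automatically. The others can be met by adding to the rows of $Df_*$ linear combinations of the $v_i^\top$. Thus $\cW$ is a nonempty closed affine space. If $\cM$ is open, then $\cW=\{Df_*\}$.

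\subsection{Non-quantum correlation case}

We take as the definition the expression given in \cite{Ha98,HM98}:
\[
C^{NQC}(G):=\inf\{\Tr G(J^M)^{-1}\mid M\hbox{ is a POVM}\},
\]
where $J^M$ is the Fisher information matrix of $\tr\rho_\theta M(d\omega)$ at $\theta=0$.

\begin{theorem}\label{T1}
Under (A1)--(A3), as $\hbar\to0$,
\[
C^{NQC}(G)=\Ccl+\hbar c_1+o(\hbar),\qquad c_1:=\min_{W\in\cW}\E\Phi(WKW^\top).
\]
\end{theorem}

We prove the lower bound here and the upper bound in the next subsection. The first lemma is the right logarithmic derivative (RLD) inequality of \cite{YL} for biased estimators. We include a proof which also covers pure $\sigma_x$.

\begin{lemma}\label{L1}
Let $T$ be a bounded $\R^d$-valued function of the outcome of a POVM $M$. Let $f(x)$ and $\Cov_x(T)$ be its mean and covariance in the state $\sigma_x$. Then $f$ is smooth with bounded derivatives, and
\[
\Cov_x(T)\ge\hbar\,Df(x)KDf(x)^\top .
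\]
\end{lemma}

\begin{proof}
Every derivative of $\sigma_x$ is of trace class, with a norm independent of $x$. This gives the first claim. For every bounded operator $X$,
\[
\tr\sigma_x(R-x)X=\hbar K\nabla_x\tr\sigma_xX .
\]
Indeed, this follows from the Gaussian characteristic function when $X$ is a Weyl operator, and both sides are normal functionals of $X$.

For $c\in\C^d$, take $X=\int c^\top T\,dM$, and put $X_0=X-c^\top f(x)$ and $w=Df(x)^\top c$. With $Y=X_0-w^\top(R-x)$, the identity gives
\[
0\le\tr\sigma_xY^*Y=\tr\sigma_xX_0^*X_0-\hbar\,w^*Kw .
\]
The inequality $X_0^*X_0\le\int|c^\top(T-f(x))|^2dM$ finishes the proof.
\end{proof}

By (A2), the derivative in $\theta$ of the mean of $T$ is $\E[f\ell^\top+Df\,v]$. By Lemma \ref{L1}, this is continuous in the $L^2$ norm of $T$. It therefore equals $\E Ts^\top$, where $s$ is the square integrable score of $M$, and $J^M=\E ss^\top$. For $i\le r$ we have $\E Ts_i=\E T\ell_i(x)$.

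We call $T$ {\it locally unbiased} if $\E T=0$ and $\E Ts^\top=I$. The classical Cram\'er-Rao inequality shows that $C^{NQC}(G)$ is the infimum of $\E|T|_G^2$ over all POVMs and all such $T$. Bounded $T$ suffice, because we can truncate $T$ and then apply an affine correction which tends to the identity.

Let $T$ be bounded and locally unbiased. Its mean function satisfies
\begin{equation}\label{unb}
\E f=0,\qquad \E[f\ell^\top+Df\,v]=I .
\end{equation}
In particular $f-f_*$ is orthogonal to $\ell_1,\dots,\ell_r$, and hence to $f_*$. Since $\Cov_x(T)$ is real, Lemma \ref{L1} gives $\Tr G\Cov_x(T)\ge\hbar\,h(Df(x))$. Therefore, for every $\hbar$,
\begin{equation}\label{basic}
\E|T|_G^2\ \ge\ \E|f|_G^2+\hbar\,\E h(Df)\ =\ \Ccl+\E|f-f_*|_G^2+\hbar\,\E h(Df).
\end{equation}

\begin{lemma}\label{L2}
Let ${\cal F}(W)$ be either $\E\Phi(WKW^\top)$ or $\Phi(\E WKW^\top)$. Then ${\cal F}$ attains its minimum on $\cW$. If smooth functions $f_j$ with bounded derivatives satisfy (\ref{unb}) and converge to $f_*$ in $L^2(P)$, then
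\[
\liminf_j{\cal F}(Df_j)\ge\min_{\cW}{\cal F}.
\]
\end{lemma}

\begin{proof}
In both cases $\sqrt{\cal F}$ is a norm equivalent to that of $L^2(P)$. So ${\cal F}$ is weakly lower semicontinuous, and the minimum is attained. If the lower limit is finite, choose a subsequence which realizes it and along which $Df_j$ converges weakly to some $W$. The second condition of (\ref{W}) follows from (\ref{unb}). The density of $P$ is locally bounded below, so $f_j\to f_*$ and $Df_j\to W$ as distributions on $\cM$. The tangential derivatives therefore agree in the limit. This is the first condition of (\ref{W}).
\end{proof}

If $\E|T|_G^2\le\Ccl+O(\hbar)$ along a sequence $\hbar\to0$, then (\ref{basic}) forces $f\to f_*$. Lemma \ref{L2} and (\ref{basic}) now give the lower bound in Theorem \ref{T1}.

\subsection{Construction of a POVM approaching $c_1$}

Every real symmetric $V\ge\frac i2\Omega$ defines a Gaussian measurement of $R$ which adds noise of covariance $\hbar V$ to the Wigner distribution \cite{Hol}. The heterodyne has $V=I/2$. We have
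\begin{equation}\label{hV}
h(W)=\inf_{V}\Tr GW(\Sigma+V)W^\top .
\end{equation}
The inequality $\le$ follows from $\Sigma+V\ge K$. For the converse, put
\begin{equation}\label{V}
H=W^\top GW+\delta I,\qquad V=\tfrac12H^{-1/2}\big|H^{1/2}\Omega H^{1/2}\big|H^{-1/2}.
\end{equation}
Then $V\ge\frac i2\Omega$, and $\Tr HV=\frac12\Tr|H^{1/2}\Omega H^{1/2}|$. As $\delta\downarrow0$ this tends to $\frac12\Tr|\sqrt GW\Omega W^\top\sqrt G|$, because at $\delta=0$ the two antisymmetric matrices have the same nonzero eigenvalues. This proves (\ref{hV}). The matrix $2V$ in (\ref{V}) is symplectic, so the infimum may be restricted to such $V$.

Given $0<\eta<1$ and a matrix function $V(\cdot)\ge\frac i2\Omega$, the POVM consists of the following steps.

\medskip
(1) Split off a fraction $\eta$ of each mode by a beam splitter with vacuum at the other input.

(2) Measure this part by the heterodyne. Divide the outcome by $\sqrt\eta$ and call the result $y$.

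(3) Apply the Gaussian measurement with matrix $V(y)$ to the remaining part. Divide the outcome by $\sqrt{1-\eta}$ and call the result $z$.
\medskip

The state after step (1) is Gaussian, so the outcomes in the state $\sigma_x$ can be read from its Wigner distribution:
\begin{equation}\label{yz}
y=x+\sqrt\hbar\,\xi,\qquad z=x+\sqrt\hbar\,\big(\xi'+S(y)\xi''\big),\qquad S:=\sqrt{V/(1-\eta)} .
\end{equation}
Here $(\xi,\xi')$ is a centered Gaussian vector whose distribution does not depend on $x$ or $\hbar$, and $\xi''$ is an independent standard Gaussian vector. Moreover $\Cov\xi'=\Sigma+\frac{\eta}{2(1-\eta)}I$. If $\Sigma=I/2$, then $\xi$ and $\xi'$ are independent and $\Cov\xi=I/\eta$.

Fix $\epsilon>0$. We first choose the function to be applied to $z$. By local coordinates and a partition of unity, every smooth compactly supported conormal field on $\cM$ is the differential of a function in $C_c^\infty(\R^{2m})$ which vanishes on $\cM$. These fields are dense among the conormal fields in $L^2(P)$. Density is preserved when finitely many consistent continuous linear constraints are imposed. Hence there is $F=f_*+\varphi$, with $\varphi\in C_c^\infty$ vanishing on $\cM$, such that
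\[
DF\in\cW,\qquad \E h(DF)<c_1+\epsilon .
\]

Next we choose $V$. Apply (\ref{V}) to $W=DF(x)$ with a small $\delta$. Interpolate to $I/2$ outside a large ball, and mollify. Both operations preserve the convex condition $V\ge\frac i2\Omega$. We obtain a smooth $V$, constant outside a compact set, such that for small $\eta$
\begin{equation}\label{choice}
\E\Tr G\,DF\big(\Cov\xi'+S(x)^2\big)DF^\top<c_1+2\epsilon .
\end{equation}

Keep $F,V,\eta$ fixed and let $\hbar\to0$. Put $T=F(z)$ and $e=T-f_*(x)$. On $\cM$ we have $e=F(z)-F(x)$. By (A1), (A3) and dominated convergence,
\[
e/\sqrt\hbar\to DF(x)\big(\xi'+S(x)\xi''\big)\quad\hbox{in }L^2 .
\]
Let $F_\hbar(x)$ be the mean of $T$ in the state $\sigma_x$. Differentiation of (\ref{yz}) gives $\partial z/\partial x=I+O(\sqrt\hbar\,|\xi''|)$. Therefore $F_\hbar\to F$ and $DF_\hbar\to DF$ in $L^2(P)$. It follows that
\[
\Delta:=\E Ts^\top=\E[F_\hbar\ell^\top+DF_\hbar\,v]\to I .
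\]
The equality here extends from bounded $F$ by a smooth cutoff and dominated convergence.

The estimator $\hat\theta:=\Delta^{-1}(T-\E T)$ is locally unbiased. Since only the first $r$ components of $f_*$ are nonzero,
\[
(\Delta-I)f_*=\sum_{i\le r}\E[e\,\ell_i]\,f_*^i .
\]
This is the orthogonal projection of $e$ onto the span of $\ell_1,\dots,\ell_r$. Hence $\hat\theta=f_*+\Delta^{-1}e'$, where $e'$ is the part of $e$ orthogonal to $1,\ell_1,\dots,\ell_r$. By (\ref{choice}),
\[
\E|\hat\theta|_G^2\le\Ccl+\Tr G\Delta^{-1}\E[ee^\top]\Delta^{-\top}\le\Ccl+\hbar\big(c_1+2\epsilon+o(1)\big).
\]
Since $\epsilon$ is arbitrary, Theorem \ref{T1} is proved. \qed

\subsection{Quantum correlation case}

Let $C^k(G)$ be the bound $C^{NQC}(G)$ of the family $\rho_\theta^{\otimes k}$. As in \cite{Ha98}, put
\[
C^{QC}(G):=\liminf_{k\to\infty}kC^k(G).
\]
When $k=\infty$, the expression $kC^k(G)$ will mean $C^{QC}(G)$.

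The family $P_\theta^{\otimes k}$ satisfies (A1)--(A3), with score $\sum_l\ell(x_l)$ and velocity $(v(x_l))_{l\le k}$. The product rule needed for (A2) is valid because the difference quotients in (A2) are equicontinuous in $\varphi$, by the uniform boundedness principle. The classical efficient estimator is $\frac1k\sum_lf_*(x_l)$. Accordingly, define
\[
c_k:=\min\ \E\Phi\Big(\frac1k\sum_{l=1}^kW_lKW_l^\top\Big),\qquad
c_\infty:=\min_{W\in\cW}\Phi\big(\E WKW^\top\big).
\]
The first minimum is over square integrable $W_l(x_1,\dots,x_k)$ such that $W_l-Df_*(x_l)$ vanishes on $T_{x_l}\cM$ and $\E f_*\ell^\top+\frac1k\sum_l\E W_lv(x_l)=I$.

\begin{theorem}\label{T2}
Under (A1)--(A3), as $\hbar\to0$,
\[
kC^k(G)=\Ccl+\hbar c_k+o(\hbar)\qquad\hbox{uniformly in }k\in\{1,2,\dots,\infty\}.
\]
Moreover $c_k\to c_\infty$ and $c_\infty\le c_k\le c_1\le2c_\infty$.
\end{theorem}

\begin{proof}
Put $a_k:=(kC^k(G)-\Ccl)/\hbar\ge0$. For each finite $k$, Theorem \ref{T1} applied to the product family gives $a_k\to c_k$.

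Combine locally unbiased estimators on $k$ and $j$ samples with weights proportional to $k$ and $j$. This gives $(k+j)a_{k+j}\le ka_k+ja_j$. Therefore
\begin{equation}\label{sub}
a_\infty=\inf_ka_k,\qquad a_k\le a_1,\qquad a_k\le a_j+\frac jk\,a_1 .
\end{equation}

Now let $T$ be a bounded locally unbiased estimator on $k$ samples, with mean function $F(x_1,\dots,x_k)$. Obtain $f_l$ by integrating all variables of $F$ except the $l$-th with respect to $P$. Then $f:=\sum_lf_l$, regarded as a function of one variable, satisfies (\ref{unb}). The $f_l(x_l)$ are mutually orthogonal projections of $F$, so
\[
k\,\E|F|_G^2\ge k\sum_l\E|f_l|_G^2\ge\E|f|_G^2 .
\]
The map $W\mapsto WKW^\top$ is convex in the matrix order, so
\[
k\sum_l\E D_lF\,K\,D_lF^\top\ge k\sum_l\E Df_lKDf_l^\top\ge\E DfKDf^\top .
\]
Apply (\ref{basic}) to the product family, and use Jensen's inequality for $\Phi$. We get
\[
k\,\E|T|_G^2\ge\Ccl+\E|f-f_*|_G^2+\hbar\,\Phi\big(\E DfKDf^\top\big).
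\]
The right side involves $k$ only through $f$. By Lemma \ref{L2}, $\liminf_{\hbar\to0}a_\infty\ge c_\infty$. In particular $c_k\ge c_\infty$.

Take $W_l=W(x_l)$, where $W$ attains $c_\infty$. The law of large numbers in $L^1$ then gives $c_k\to c_\infty$.

Given $\epsilon>0$, fix $j$ with $c_j<c_\infty+\epsilon$. By (\ref{sub}), there is $k_0$ such that $|a_k-c_\infty|<2\epsilon$ for all $k\ge k_0$ and all sufficiently small $\hbar$. Only finitely many $k$ remain, so the convergence is uniform.

Finally, $c_k\le c_1$ follows from (\ref{sub}). If $Z\ge0$, then $Z\le2\re Z$, so $\Tr G\re Z\le\Phi(Z)\le2\Tr G\re Z$. This gives $c_1\le2c_\infty$.
\end{proof}

All the upper bounds were obtained from steps (1)--(3), applied to blocks of samples. Thus photon counting is not needed at this order.

\begin{corollary}\label{Cor}
Assume (A1)--(A3) with $\cM$ open. Let $B:=Df_*\Omega Df_*^\top$ be the matrix of Poisson brackets $\{f_*^i,f_*^j\}$, and put $\tilde B:=\sqrt GB\sqrt G$. Then
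\begin{equation}\label{ck}
c_k=\E\Tr G\,Df_*\Sigma Df_*^\top+\frac12\,\E\Tr\Big|\frac1k\sum_{l=1}^k\tilde B(x_l)\Big| ,
\end{equation}
with $\E\tilde B$ in place of the mean when $k=\infty$. Either $c_k=c_\infty$ for all $k$, or $c_k>c_\infty$ for all finite $k$. The first case occurs if and only if one real antisymmetric contraction $A$ satisfies
\[
\Tr A\tilde B(x)=\Tr|\tilde B(x)|\qquad\hbox{for all }x\in\cM .
\]
For $d=2$, this says that $\{\ell_1,\ell_2\}$ does not take both signs on $\cM$.
\end{corollary}

\begin{proof}
The constraints force $W_l=Df_*(x_l)$, which gives (\ref{ck}). If such an $A$ exists, then $c_1=c_\infty$. Conversely, suppose that $c_k=c_\infty$ for some finite $k$. Choose $A$ with $\Tr A\,\E\tilde B=\Tr|\E\tilde B|$. The continuous nonnegative function
\[
\Tr\Big|\sum_l\tilde B(x_l)\Big|-\Tr A\sum_l\tilde B(x_l)
\]
has mean zero, so it vanishes on $\cM^k$. Put $x_1=\dots=x_k$.
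\end{proof}

\section{Quantum Gaussian states families}

In this section $\Sigma=I/2$, so $P_\theta$ is the Glauber-Sudarshan distribution of $\rho_\theta$.

\subsection{Families with thermal noise in every mode}

Consider any $C^1$ family of Gaussian states whose covariance matrix at the true point is at least $(N+\frac12)I$, in the usual units where the vacuum has $I/2$. Put $\hbar=1/N$. Then $P_\theta$ is Gaussian, and $P$ has a covariance matrix $\Gamma\ge I$. We assume that its Fisher information matrix $J$ is nonsingular, so that $\Ccl=\Tr GJ^{-1}$.

\begin{theorem}\label{T3}
For every such family with $N\ge8$, for all $m,d,G$, and for all $k\in\{1,2,\dots,\infty\}$,
\[
-6N^{-3/2}\,\Ccl\ \le\ kC^k(G)-\Ccl-\frac{c_k}{N}\ \le\ 14N^{-4/3}\,\Ccl ,
\]
where $c_k$ is given by (\ref{ck}).
\end{theorem}

\begin{proof}
Product families satisfy the same assumptions, and $k=\infty$ is a limit. So we take $k=1$. We may also assume that $G=I$ and that $P$ is centered. Write
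\[
f_*^i=b_i^\top x+\tfrac12\big(x^\top L_ix-\Tr L_i\Gamma\big)
\]
with symmetric $L_i$. If $\|\cdot\|_2$ is the Hilbert-Schmidt norm, then
\[
\Ccl=\sum_i\Big(b_i^\top\Gamma b_i+\tfrac12\big\|\Gamma^{1/2}L_i\Gamma^{1/2}\big\|_2^2\Big).
\]
Since $\Gamma\ge I$, and $h(W)\le\|W\|_2^2$ by (\ref{hV}), we have
\begin{equation}\label{sizes}
c_1\le\E\|Df_*\|_2^2\le2\Ccl,\qquad \tfrac12\sum_i\|L_i\|_2^2\le\Ccl .
\end{equation}

{\it Lower bound.} Let $f$ be as in (\ref{basic}). Put $u=f-f_*$ and $\delta^2=\E|u|^2$. Let $U$ be the Ornstein-Uhlenbeck operator of $P$ which multiplies the Hermite component of degree $j$ by $\lambda^j$, where $\lambda=1-\sqrt\hbar$. It is a Markov operator preserving $P$, so $\E h(UDf)\le\E h(Df)$.

The components $u_j$ of $u$ satisfy $\E\|Du_j\|_2^2\le j\,\E|u_j|^2$, and $Du_j$ has degree $j-1$. Also $j\lambda^{2j-2}\le(1-\lambda^2)^{-1}\le\hbar^{-1/2}$, and $Df_*$ is affine. Hence
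\[
\E\|UDu\|_2^2\le\hbar^{-1/2}\delta^2,\qquad \E\|UDf_*-Df_*\|_2^2\le2\hbar\,\Ccl .
\]
The triangle inequality for the norm $(\E h)^{1/2}$ gives
\[
(\E h(Df))^{1/2}\ge\sqrt{c_1}-\beta,\qquad\beta:=\hbar^{-1/4}\delta+\sqrt{2\hbar\Ccl}.
\]
Thus $\E h(Df)\ge c_1-2\beta\sqrt{2\Ccl}$. By (\ref{basic}),
\[
\E|T|^2-\Ccl-\hbar c_1\ge\delta^2-2\hbar^{3/4}\sqrt{2\Ccl}\,\delta-4\hbar^{3/2}\Ccl\ge-6\hbar^{3/2}\Ccl .
\]

{\it Upper bound.} Use steps (1)--(3) with $\eta=\hbar^{1/3}\le1/2$. The noise $y-x$ has covariance $\eta^2I$. Put $\bar x=\E[x|y]$. Then $w=x-\bar x$ is Gaussian, independent of $y$, and has a covariance $\Gamma'\le\eta^2I$. Choose $V(y)$ measurably within $\epsilon$ of the infimum (\ref{hV}) for $W=Df_*(\bar x)$. Define
\[
T^i:=f_*^i(\bar x)+Df_*^i(\bar x)(z-\bar x)+\tfrac12\Tr L_i\Gamma' .
\]
Then
\[
T^i-f_*^i(x)=Df_*^i(\bar x)(z-x)-\tfrac12\big(w^\top L_iw-\Tr L_i\Gamma'\big).
\]
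Given $x$ and $y$, the vector $z-x$ is centered with covariance $\hbar(I/2+V(y))/(1-\eta)$. So the two terms are orthogonal. Since $Df_*(\bar x)=\E[Df_*(x)|y]$, Jensen's inequality gives $\E h(Df_*(\bar x))\le c_1$. With (\ref{sizes}), we obtain
\begin{equation}\label{bayes}
\E|T-f_*(x)|^2\le\frac{\hbar(c_1+\epsilon)}{1-\eta}+\eta^4\Ccl .
\end{equation}

The score of this POVM is $\E[\ell|y,z]$. Hence $J^M=J-{\cal E}$, where ${\cal E}:=\E\Cov(\ell|y,z)$. The conditional mean minimizes the square error, so $\Tr J^{-1}{\cal E}J^{-1}$ is at most the right side of (\ref{bayes}). The Gaussian Poincar\'e inequality for $x$ given $y$ shows that
\[
{\cal E}\le\E\Cov(\ell|y)\le\eta^2\,\E D\ell D\ell^\top\le2\eta^2J .
\]
Consequently $(J^M)^{-1}\le J^{-1}+(1-2\eta^2)^{-1}J^{-1}{\cal E}J^{-1}$. On $[0,1/2]$, convexity gives $(1-\eta)^{-1}(1-2\eta^2)^{-1}\le1+6\eta$. Letting $\epsilon\to0$, we conclude that
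\[
C^{NQC}(I)\le\Ccl+\hbar c_1(1+6\eta)+2\eta^4\Ccl\le\Ccl+\hbar c_1+14\hbar^{4/3}\Ccl .\qedhere
\]
\end{proof}

\subsection{Simultaneous estimation of amplitude and photon number}

We now take the one-mode family of \cite{Ha98}. Its parameters are the complex amplitude $\zeta=(\theta^1+i\theta^2)/\sqrt2$ and the thermal photon number $\theta^3$, whose true value is $N$. We measure the errors of $\theta^1,\theta^2$ in units of $\sqrt N$ and the error of $\theta^3$ in units of $N$. The weight $G$ refers to these units.

After a displacement, and with $\hbar=1/N$, the distribution $P$ is the standard Gaussian on $\R^2$. We have
\[
f_*=\ell=\big(x_1,\ x_2,\ \tfrac12|x|^2-1\big)^\top,\qquad
\E Df_*KDf_*^\top=\begin{pmatrix}\frac12&\frac i2&0\\-\frac i2&\frac12&0\\0&0&1\end{pmatrix}.
\]
In these units, the inverse RLD Fisher information matrix calculated in \cite{Ha98} is exactly $I+N^{-1}\E Df_*KDf_*^\top$. Thus the RLD bound is
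\[
C^R(G)=\Tr G+c_\infty/N
\]
with no remainder. In \cite{Ha98} it is identified with $C^{QC}(G)$ for weights which do not couple $\zeta$ and $\theta^3$.

\begin{theorem}\label{T4}
For this family, let $G>0$ and let $k$ be finite. Then $kC^k(G)>C^R(G)$ for every $N>0$. For $N\ge8$,
\[
\Big|kC^k(G)-C^R(G)-\frac{\gamma_k}N\Big|\le14N^{-4/3}\Tr G ,
\]
where
\[
\gamma_k=\sqrt{\det G}\,\Big(\E|b_k|_{G^{-1}}-|b_\infty|_{G^{-1}}\Big),\qquad
b_k=\Big(\frac{x_1}{\sqrt k},\frac{x_2}{\sqrt k},1\Big)^\top ,
\]
and $b_\infty=(0,0,1)^\top$. If $G={\rm diag}(g_1,g_1,g_0)$, then
\begin{equation}\label{erfc}
\gamma_k=g_1\frac{\sqrt\pi}{2\sqrt a}\,e^a\erfc\sqrt a,\qquad a=\frac{kg_1}{2g_0}.
\end{equation}
\end{theorem}

\begin{proof}
The Poisson brackets are $b:=(B_{23},B_{31},B_{12})^\top=(-x_1,-x_2,1)^\top$. For an antisymmetric $3\times3$ matrix,
\[
\tfrac12\Tr\big|\sqrt GB\sqrt G\big|=\sqrt{\det G}\,|b|_{G^{-1}} .
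\]
The mean of $k$ copies of $b$ is distributed as $b_k$. Therefore $c_k-c_\infty=\gamma_k$, and the estimate follows from Theorem \ref{T3}. For the diagonal weight,
\[
\gamma_k=g_1\int_0^\infty\big(\sqrt{1+t/a}-1\big)e^{-t}dt,
\]
and integration by parts gives (\ref{erfc}). For every $G$ we have $\gamma_k>0$, because $b_k$ is not confined to a ray.

Now fix any $N>0$. Let $T$ be a bounded locally unbiased estimator on $k$ samples. Write its mean function as $F=F_*+u$, where $F_*$ is the classical efficient estimator on $\R^{2k}$. Then $u$ is orthogonal to the constants and to the three scores of the product family.

The columns of $DF_*^\top$ are multiples of the two common translations of the samples and of the radial vector field. Multiplication by $\Omega$ gives the common translations and a rotation. Gaussian integration by parts shows that the derivative of $u$ along each of these fields has mean zero. For the translations and the radial field this is the orthogonality to the scores, and the rotation preserves $P^{\otimes k}$. Hence $\E Du\,K\,DF_*^\top=0$, and so
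\[
\E DF\,K\,DF^\top\ge\E DF_*KDF_*^\top .
\]
By (\ref{basic}) and Jensen's inequality,
\[
k\,\E|T|_G^2\ge C^R(G)+k\,\E|u|_G^2 .
\]
If $kC^k(G)\le C^R(G)$, then $u\to0$ along a minimizing sequence. Lemma \ref{L2} and (\ref{basic}), with $\hbar$ fixed, then give $kC^k(G)\ge C^R(G)+\gamma_k/N$. This is a contradiction.
\end{proof}

The case $k=1$ contains the strict inequality stated in \cite{Ha98}. For $G=I$ we obtain
\[
C^{QC}(I)=3+\frac3N,\qquad C^{NQC}(I)=3+\frac{3.655\ldots}{N}+O(N^{-4/3}),
\]
while the heterodyne has the error $3+4/N+1/N^2$.

\subsection{Thermal sources behind a linear optical system}

Identify $\R^{2m}$ with $\C^m$, and let
\[
x=\Psi_\theta\,\alpha .
\]
Here $\alpha\in\C^q$ is a circular complex Gaussian vector with $\E\alpha\alpha^*=I$, and $\Psi_\theta$ is a $C^1$ family of $m\times q$ matrices of rank $q$. This describes $q$ independent thermal sources seen through a passive optical system, as in incoherent imaging \cite{NT,LP}. Let $\Pi$ be the projection onto the orthogonal complement of the range of $\Psi_0$. Put
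\[
\Xi_i:=\Pi\,\frac{\partial\Psi_\theta}{\partial\theta^i}\Big|_{\theta=0},\qquad Q(\alpha)_{ij}:=\alpha^*\Xi_i^*\Xi_j\alpha .
\]
Let $Q_k$ be the mean of $k$ independent copies of $Q(\alpha)$, and let $Q_\infty:=\E Q(\alpha)$.

\begin{theorem}\label{T5}
Suppose that $\Xi_1,\dots,\Xi_d$ are linearly independent over $\R$. Then, uniformly in $k\in\{1,2,\dots,\infty\}$,
\begin{equation}\label{imaging}
\lim_{\hbar\to0}\frac{kC^k(G)}{\hbar}=\max_H\ \frac{\big(\Tr|\sqrt H\sqrt G|\big)^2}{\E\Big[\Tr HQ_k+\Tr\big|Q_k^{1/2}H\,\overline{Q}_k^{\,1/2}\big|\Big]},
\end{equation}
where $H$ runs over the nonzero real positive semidefinite $d\times d$ matrices.
\end{theorem}

\begin{proof}
Conditions (A1)--(A3) hold with $\cM$ the range of $\Psi_0$, $v_i=\Xi_i\alpha$ and $r=0$. Indeed, Gaussian integration by parts turns the tangential part of the velocity into a quadratic score. Thus $f_*=0$ and $\Ccl=0$. By Theorem \ref{T2}, it remains to calculate $c_k$.

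First let $k=1$. The matrices $W$ act on the normal space, which is a complex subspace and hence a phase space itself. The map $W\mapsto\E Wv$ is onto the $d\times d$ matrices, and $\E h(W)$ is convex and continuous. Lagrange duality therefore gives
\[
c_1=\sup_\Lambda\Big\{2\Tr\Lambda-\E\sup_W\big[2\Tr Wv\Lambda-h(W)\big]\Big\}.
\]
Put $H=\Lambda G^{-1}\Lambda^\top$. By (\ref{hV}), the inner supremum equals
\[
\sup_V\Tr Hv^\top(I/2+V)^{-1}v ,
\]
where $2V$ is positive and symplectic and $v$ is regarded as a real matrix.

We have $(I/2+V)^{-1}=I+(I-2V)(I+2V)^{-1}$. The last term runs over the real symmetric strict contractions which anticommute with $\Omega$. In complex notation these are the forms $(w,w')\mapsto\re w^\top Yw'$, with $Y$ complex symmetric and $\|Y\|<1$. Regard $v$ now as a complex matrix, so that $v^*v=Q(\alpha)$. By Takagi's factorization and the polar decomposition of $v$, the supremum is
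\[
\Tr vHv^*+\Tr|vHv^\top|=\Tr HQ+\Tr\big|Q^{1/2}H\,\overline Q^{\,1/2}\big| .
\]
For a given $H$, the largest value of $\Tr\Lambda$ is $\Tr|\sqrt H\sqrt G|$. Hence
\begin{equation}\label{dual}
c_1=\sup_{H\ge0}\Big\{2\Tr|\sqrt H\sqrt G|-\E\big[\Tr vHv^*+\Tr|vHv^\top|\big]\Big\}.
\end{equation}
Optimizing the scale of $H$ gives (\ref{imaging}).

The product family has the same form, with $v^*v=kQ_k$. This proves the formula for finite $k$. The law of large numbers gives the limit $k\to\infty$, uniformly on $\Tr H=1$. The denominators are bounded below there, since $\re Q_\infty>0$.
\end{proof}

For example, let $d$ sources leak into one dark mode with unknown real coefficients:
\[
\Psi_\theta\alpha=\Big(\alpha,\ \sum_i\theta^i\alpha_i\Big).
\]
Take $\theta=0$ and $G=I$. The expression in (\ref{dual}) is concave in $H$ and invariant under orthogonal conjugation, so we may take $H$ scalar. Since $Q_\infty=I$, we find $c_\infty=d/2$ and
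\[
\lim_{\hbar\to0}\frac{C^{NQC}(I)}{C^{QC}(I)}=\frac{2d}{d+\E|\alpha_1^2+\dots+\alpha_d^2|}.
\]
The expectation is at most $\sqrt{2d}$, so the ratio tends to $2$ as $d\to\infty$. Thus the constant $2$ in Theorem \ref{T2} cannot be lowered. Quantum correlation can remove almost half of the whole error, although the light is classical and arbitrarily bright.

\section{Conclusion}

Under (A1)--(A3), we have determined the attainable Cram\'er-Rao type bound for every number of jointly measured samples, to first order in the inverse photon number. A measurement on one sample pays for the Poisson brackets at the hidden displacement of that sample. A joint measurement pays only for their mean over the samples.

These are local bounds for bright light. Inequality (\ref{basic}) and the strict inequality in Theorem \ref{T4} hold at every photon number. The exact value of $C^{NQC}$ for the displaced thermal states family at finite $N$ remains open, as does the best exponent in Theorem \ref{T3}.

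\end{document}
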